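# A Short Proof of the Hamiltonian Test for the Cyclic Output-to-Output Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnström and Teixeira compute the regularized cyclic output-to-output gain by relating generalized singular values of two frequency responses to imaginary eigenvalues of a Hamiltonian matrix. The relation holds when the Hamiltonian matrix is well defined and the state matrix has no imaginary eigenvalues. We prove it, after restoring a square root that is missing from its statement, by one passage to orthogonal complements and one substitution. Unlike the original proof, ours uses no realization theory. Unlike the shorter classical arguments, it inverts no block matrix and never solves the adjoint equation. It also gives the dimension of each imaginary eigenspace, with no assumption on the state matrix.

## 1. Introduction

The output-to-output gain quantifies how much harm an attacker can do to a control system while keeping a detector's residual small. Arnström and Teixeira [1] compute its regularized cyclic variant (RCOOG) by a level-set method. The method rests on their main theorem, which says that the frequencies where a generalized singular value attains a given level are the imaginary eigenvalues of a Hamiltonian matrix. Their proof is modelled on [2]. It constructs a realization of the inverse of a rational matrix, excludes uncontrollable and unobservable modes on the imaginary axis, and passes from poles to transmission zeros.

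Results of this type go back to Byers [3] for the distance to instability and to Boyd, Balakrishnan and Kabamba [4] for the $H_\infty$-norm; see also [5, Theorem 3.1]. The version for a general quadratic supply rate is classical [6, Ch. 13] and contains the theorem of [1]. Two known techniques already give shorter proofs than the one in [1]. One is the explicit construction of eigenvectors in [4]. The other takes Schur complements in the optimality system of a linear-quadratic problem, as in [7, Proposition 3.1]. Both solve for an adjoint state and then check by calculation that the right frequency-domain expression appears.

This note removes that calculation. The adjoint state is a Lagrange multiplier, so its existence follows from the identity $(\ker E)^\perp=\operatorname{ran}E^H$, and no formula for it is needed.

The ingredients are standard. Frequency conditions are commonly posed on the subspace $i\omega x=Ax+Bu$ in work on the Kalman–Yakubovich–Popov lemma [8]. The multiplier step is the link between a reduced Hessian and a saddle-point matrix in quadratic programming [9, 10]. The closest idea in the present setting is the optimal-control interpretation in [4], offered there as intuition beside an algebraic proof. We claim only the shorter proof obtained by combining these ideas at a single frequency.

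Throughout, the Hamiltonian matrix is assumed to be well defined. We obtain:

1. A short, self-contained proof of the main theorem of [1], with its normalization corrected, at every $\omega$ for which $i\omega$ is not an eigenvalue of the state matrix (Theorem 1).
2. A formula for the geometric multiplicity of $i\omega$, valid for every state matrix (Proposition 1).
3. The stopping test of [1] with a necessary sign condition added, for positive regularization and a state matrix without imaginary eigenvalues (Corollary 1).

Section 2 fixes notation. Section 3 states the results and compares the proof with earlier ones. Section 4 gives examples, and Section 5 concludes. The Appendix contains the proof of the theorem.

## 2. Output-to-output gains

### 2.1. Preliminaries

Let
$$
\dot x=Ax+Bu,\qquad y_p=C_px+D_pu,\qquad y_r=C_rx+D_ru
$$
be a system with real matrices, $n$ states and $m$ inputs. The performance output $y_p$ and the residual $y_r$ have the transfer functions
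$$
G_p(s)\triangleq C_p(sI-A)^{-1}B+D_p,\qquad G_r(s)\triangleq C_r(sI-A)^{-1}B+D_r .
$$
For a regularization parameter $\epsilon\ge0$, put
$$
\tilde G_r(s)\triangleq\begin{bmatrix}G_r(s)\\ \sqrt\epsilon\, I\end{bmatrix}.
$$
Kernels and ranges are taken over $\mathbb C$. We write $X^H$ for the conjugate transpose of $X$, and $(x,u)$ for a stacked column vector.

**Definition 1** (Generalized singular values, as in [1]). A number $\sigma>0$ is a *generalized singular value* of the pair $(M,N)$ if $M^HMu=\sigma^2N^HNu$ for some $u\ne0$. The largest one is denoted $\bar\sigma(M,N)$, with $\bar\sigma(M,N)=0$ if there is none.

The RCOOG is computed in [1] from the peak of $\bar\sigma$ over frequency. Since the gain is a ratio of energies, we work with the squared peak
$$
g_\epsilon\triangleq\sup_{\omega\in\mathbb R}\ \bar\sigma\big(G_p(i\omega),\tilde G_r(i\omega)\big)^2 .
$$

### 2.2. The regularized supply rate

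For a level $\gamma>0$, the supply rate $\|y_p\|^2-\gamma\|y_r\|^2-\gamma\epsilon\|u\|^2$ is a quadratic form in $(x,u)$. Its matrix is
$$
\begin{aligned}
W&\triangleq[C_p\ \ D_p]^T[C_p\ \ D_p]-\gamma\,[C_r\ \ D_r]^T[C_r\ \ D_r]-\gamma\epsilon\,[0\ \ I]^T[0\ \ I]\\
&=\begin{bmatrix}Q&S\\ S^T&-\mathcal D\end{bmatrix},
\end{aligned}\tag{1}
$$
where
$$
Q\triangleq C_p^TC_p-\gamma C_r^TC_r,\qquad
S\triangleq C_p^TD_p-\gamma C_r^TD_r,\qquad
\mathcal D\triangleq\gamma D_r^TD_r+\gamma\epsilon I-D_p^TD_p .
$$

## 3. The Hamiltonian test

### 3.1. Generalized singular values and imaginary eigenvalues

The Hamiltonian matrix of [1] is defined whenever $\mathcal D$ is invertible. With $K\triangleq\mathcal D^{-1}(D_p^TC_p-\gamma D_r^TC_r)=\mathcal D^{-1}S^T$, it is
$$
M_\gamma\triangleq
\begin{bmatrix}
A+BK&-B\mathcal D^{-1}B^T\\
-\gamma C_r^T(C_r+D_rK)+C_p^T(C_p+D_pK)&-(A+BK)^T
\end{bmatrix}.
$$
In the notation of (1), its lower left block is $Q+SK$.

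**Theorem 1** ([1, Theorem 1], normalization corrected). *Let $\gamma>0$ and $\epsilon\geq0$ be such that $\mathcal D$ is invertible. Let $\omega\in\mathbb R$ be such that $i\omega$ is not an eigenvalue of $A$. Then $\sqrt\gamma$ is a generalized singular value of $(G_p(i\omega),\tilde G_r(i\omega))$ iff $i\omega$ is an eigenvalue of $M_\gamma$.*

*In particular, if $A$ has no imaginary eigenvalues, the equivalence holds for all $\omega\in\mathbb R$.*

*Proof.* See the Appendix. ∎

**Remark 1** (The square root). The statement in [1] has $\gamma$ where we have $\sqrt\gamma$. Read literally with Definition 1, it is false (Section 4.1). The argument in [1] actually concerns the singularity of $\gamma\tilde G_r^H\tilde G_r-G_p^HG_p$, which is the condition in Theorem 1, so the correction loses nothing. No stability, minimality or definiteness is assumed.

The same proof shows what happens at imaginary eigenvalues of $A$. A sinusoid $(x,u)e^{i\omega t}$ satisfies the state equation exactly when $(x,u)$ lies in the kernel of
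$$
E\triangleq[A-i\omega I\ \ \ B].
$$
The null space of the supply rate restricted to these sinusoids is
$$
\mathcal N\triangleq\{z\in\ker E:\ Wz\perp\ker E\}.
$$

**Proposition 1.** *If $\mathcal D$ is invertible, then for every $A$ and every $\omega\in\mathbb R$,*
$$
\dim\ker(M_\gamma-i\omega I)=\dim\mathcal N+(n-\operatorname{rank}E).
$$

*Proof.* See the Appendix. ∎

Theorem 1 also gives the stopping test for the level-set method. The condition $\mathcal D\succ0$ below is absent from [1, Corollary 1], but it cannot be dropped (Section 4.2).

**Corollary 1.** *Let $\gamma,\epsilon>0$, let $\mathcal D$ be invertible, and let $A$ have no imaginary eigenvalues. Then $g_\epsilon<\gamma$ iff $\mathcal D\succ0$ and $M_\gamma$ has no imaginary eigenvalues.*

*Proof.* Since $\epsilon>0$, the function
$$
f(\omega)\triangleq\bar\sigma\big(G_p(i\omega),\tilde G_r(i\omega)\big)^2=\max_{\|u\|=1}\frac{\|G_p(i\omega)u\|^2}{\|G_r(i\omega)u\|^2+\epsilon}
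$$
extends continuously to $[-\infty,\infty]$, with $D_p,D_r$ replacing $G_p,G_r$ at the endpoints. Its maximum there is $g_\epsilon$, and $f(\pm\infty)<\gamma$ iff $\mathcal D\succ0$.

If $g_\epsilon<\gamma$, then $\mathcal D\succ0$ and $\sqrt\gamma$ is never a generalized singular value, so Theorem 1 excludes imaginary eigenvalues. Conversely, the two conditions give $f(\pm\infty)<\gamma$ and, by Theorem 1, $f\neq\gamma$ on $\mathbb R$. By the intermediate value theorem, the maximum of $f$ is below $\gamma$. ∎

### 3.2. Comparison with earlier proofs

The proof in the Appendix connects both sides of Theorem 1 to the classical optimality system (A.3) for a state $x$, an input $u$ and an adjoint state $p$. Reaching $M_\gamma$ from that system takes one substitution, and the earlier proofs contain a step of the same kind. The saving lies in the connection to the generalized singular values.

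The proof in [1] makes this connection through four realization formulas and three lemmas. None of these is used here.

The proof in [4], for ordinary singular values, defines $x$ and $p$ by resolvent formulas. It inverts a block matrix to express the singular vectors through them, and then treats the converse. Here $p$ is never computed, and both directions are proved together.

The Schur complement proof is the shortest alternative known to us. With $Z\triangleq i\omega I-A$, it eliminates $(x,p)$ from (A.3) by forming
$$
[S^T\ \ -B^T]\begin{bmatrix}Z&0\\ Q&Z^H\end{bmatrix}^{-1}\begin{bmatrix}B\\-S\end{bmatrix}-\mathcal D .
$$
One must compute the block inverse, multiply out, match the resulting terms with those of $G_p^HG_p-\gamma\tilde G_r^H\tilde G_r$, and apply Schur's determinant formula twice. We replace these steps by the identity (A.1) and a check that a vector is nonzero. The saving is naturally smaller than the saving over [1]. It is also what makes Proposition 1 immediate, since that proposition covers frequencies where the block inverse does not exist.

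## 4. Examples

Both examples have $n=m=1$, $A=-1$, $B=1$, $C_r=D_r=0$ and $\epsilon=1$.

### 4.1. The square root

Take $C_p=2$ and $D_p=0$. The only generalized singular value at frequency $\omega$ is $2/\sqrt{1+\omega^2}$, and
$$
M_\gamma=\begin{bmatrix}-1&-1/\gamma\\4&1\end{bmatrix},\qquad \det(sI-M_\gamma)=s^2-1+\frac4\gamma .
$$
Thus $i\omega$ is an eigenvalue iff $\gamma=4/(1+\omega^2)$, in agreement with Theorem 1. At $\omega=0$ the generalized singular value is $2$, but $M_2$ is nonsingular and $M_4$ is singular. Without the square root, both implications fail.

### 4.2. The sign condition

Take $C_p=0$, $D_p=2$ and $\gamma=1$. Then $\mathcal D=-3$ and
$$
M_1=\begin{bmatrix}-1&1/3\\0&1\end{bmatrix}.
$$
This matrix has no imaginary eigenvalues, although $g_\epsilon=4>\gamma$. The situation cannot arise if the level is kept above the value $f(\pm\infty)$ from the proof of Corollary 1.

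## 5. Conclusion

The Hamiltonian test of [1] is the Lagrange multiplier rule for the supply rate on the sinusoids of one frequency. This gives a proof from elementary linear algebra alone. Invertibility of $\mathcal D$ is used only to eliminate the input from (A.3). A possible next step is therefore to run the level-set method directly on (A.3), without regularization. We have not studied the numerical behaviour of such a method.

## Appendix

### Proof of Theorem 1

All transfer functions are evaluated at $i\omega$. Let
$$
E=[A-i\omega I\ \ \ B],\qquad V\triangleq\begin{bmatrix}(i\omega I-A)^{-1}B\\ I\end{bmatrix}.
$$
Then $(x,u)\in\ker E$ iff $(x,u)=Vu$. Hence $\operatorname{ran}V=\ker E$, and taking orthogonal complements gives
$$
\ker V^H=\operatorname{ran}E^H. \tag{A.1}
$$
Since $[C_p\ \ D_p]V=G_p$, $[C_r\ \ D_r]V=G_r$ and $[0\ \ I]V=I$, the definition (1) gives
$$
V^HWV=G_p^HG_p-\gamma\tilde G_r^H\tilde G_r. \tag{A.2}
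$$
So $\sqrt\gamma$ is a generalized singular value iff $V^HWVu=0$ for some $u\neq0$. By (A.1), this equation holds iff $WVu=E^Hp$ for some $p\in\mathbb C^n$. Writing $Vu=(x,u)$, we find that $\sqrt\gamma$ is a generalized singular value iff the system
$$
\begin{aligned}
Ax+Bu&=i\omega x,\\
Qx+Su-A^Tp&=i\omega p,\\
S^Tx-\mathcal Du&=B^Tp
\end{aligned}\tag{A.3}
$$
has a solution with $u\ne0$.

The last row says that $u=Kx-\mathcal D^{-1}B^Tp$. Substituting this in the other two, and using $S\mathcal D^{-1}=K^T$, shows that (A.3) is equivalent to
$$
\underbrace{\begin{bmatrix}A+BK&-B\mathcal D^{-1}B^T\\ Q+SK&-(A+BK)^T\end{bmatrix}}_{M_\gamma}
\begin{bmatrix}x\\p\end{bmatrix}=i\omega\begin{bmatrix}x\\p\end{bmatrix},
\qquad u=Kx-\mathcal D^{-1}B^Tp. \tag{A.4}
$$

Finally, a solution has $u\neq0$ iff $(x,p)\neq0$. Indeed, $(x,p)=0$ gives $u=0$ by (A.4). If $u=0$, the first two rows of (A.3) give $x=0$ and then $p=0$, because $A-i\omega I$ and its conjugate transpose are invertible. ∎

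### Proof of Proposition 1

Let $\mathcal S$ be the space of solutions $(x,u,p)$ of (A.3). The equivalence of (A.3) and (A.4) uses no assumption on $A$, so $\dim\mathcal S=\dim\ker(M_\gamma-i\omega I)$.

With $z=(x,u)$, the system (A.3) reads $Ez=0$, $Wz=E^Hp$. Since $\operatorname{ran}E^H=(\ker E)^\perp$, the map $(z,p)\mapsto z$ sends $\mathcal S$ onto $\mathcal N$. Its kernel is $\{0\}\times\ker E^H$, which has dimension $n-\operatorname{rank}E$. The rank–nullity theorem gives the formula. ∎
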